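# Memory-Optimal Bayesian Inference via Compressed Rejection Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

The rejection filter of Wiebe, Granade, Kapoor and Svore estimates the mean and covariance of a $d$-dimensional posterior to max-norm error $\epsilon$ with $O(d^2\log(d/\epsilon))$ bits of memory. We show that in their setting the memory required is $\Theta\big(\log\binom{d^2+k}{k}\big)$, where $k=\lceil I/\epsilon^2\rceil$ and $I\ge1$ bounds the information gained from the evidence. For constant $\epsilon$ this replaces $d^2\log d$ by $\log^2 d$, and the time remains polynomial. With additional memory proportional to the random bits of one prior sample, the number of likelihood evaluations is also optimal. Finally, when the prior must be discarded after the update, we give a one-pass filter that is optimal in memory and in samples simultaneously.

## 1 Introduction

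A Bayesian filter on a small device must absorb a piece of evidence, discard it, and keep a record of what it has learned. Wiebe, Granade, Kapoor and Svore [1] do this by rejection sampling from the prior and accumulating two moments of the accepted samples. Their main theorem bounds the memory by $O(d^2\log(d/\epsilon))$ bits, which is the cost of one register per covariance entry.

Covariance matrices have shorter descriptions. Randomized rounding gives $O(d\epsilon^{-2}\log d)$ bits [2, 3]. For $\epsilon\ge2/\sqrt d$, Alon and Klartag [3] proved that $\Omega(d\epsilon^{-2}\log(2+\epsilon^2d))$ bits are needed, and Jain [4] recently matched this bound. His construction starts from the exact vectors, does not limit its workspace, and makes no use of a prior.

A prior is known to help. For bounded test functions, Lee [5] showed that a distribution at relative entropy $D$ from a reference measure is approximated by a reweighting that involves $O(D/\epsilon^2)$ of the tests; see also [6]. The existence of short summaries for bounded variables is implicit in that work. In channel simulation, a sample is described in $O(1+D)$ bits when shared randomness is free [7–10]. Particles have also been stored implicitly by replaying random numbers [11].

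We build on these ideas to obtain *compressed rejection filtering*. We bound the memory used throughout the update, stored randomness included, assuming only fourth moments. We show that compression need not cost extra likelihood evaluations, and we prove matching lower bounds. All bounds are tight up to constant factors in the senses stated below, with no restriction on how $\epsilon$ scales with $d$.

## 2 Compressed Rejection Filtering

We first fix the model. The prior $P$ on $\mathbb R^d$, $d\ge2$, is the law of $G(\omega)$, where $G$ is a sampler and $\omega$ is uniform in $\{0,1\}^r$. For evidence $E$, write
$$\ell(x)=\frac{P(E|x)}{\kappa_E}\in[0,1],\qquad p=\mathbb E_P\ell,\qquad Q(x)=\frac{\ell(x)P(x)}p,\qquad D=\mathbb E_Q\ln\frac\ell p .$$
Here $p$ is the acceptance probability, $Q$ is the posterior, and $D\le\ln(1/p)$ is the information gain. We assume that
$$p\ge2^{-d},\qquad \mathbb E_Q\,x_a^4\le1\quad(a=1,\dots,d).\tag{1}$$
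The efficiency claim of [1] requires $p\ge d^{-O(1)}$. The second condition fixes the units of the additive error. Such a condition is implicit in [1], whose proof takes the error from $n$ accepted samples to be $O(n^{-1/2})$.

The sampler and the likelihood are unit-cost subroutines. They return binary fractions of length polynomial in $d/\epsilon$, which can be read digit by digit. As in [1], their own workspace is not counted. It holds one sample at a time. Fresh random bits are available, and any that are kept are counted.

The memory left at the end of the *update* is the *summary*. The evidence is then gone. A *read-out* procedure must produce each entry of the mean and covariance from the summary. It may call $G$, but not $\ell$. Our memory bounds cover both the update and the read-out.

For an integer $1\le I\le d$, put $k=\lceil I/\epsilon^2\rceil$ and
$$B(I)=\log_2\binom{d^2+k}{k}\asymp\begin{cases}k\log(2+d^2/k),&k\le d^2,\\ d^2\log(2+k/d^2),&k\ge d^2.\end{cases}$$

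The basic step of our method is Algorithm 1. It records which proposals were accepted, so that they can be regenerated later. The acceptance thresholds increase along the batch, an idea taken from [8–10]. This makes the cost of the record depend on $D$ rather than on $\log(1/p)$.

> **Algorithm 1.** One batch of compressed rejection filtering
>
> **Require:** a size $n$; a power of two $\hat p\le1$ with $p\le\hat p\le8p$; a seed defining pairwise independent uniform strings $\omega_0,\dots,\omega_{m-1}$, where $m=n/\hat p$.
>
> 1. Set $i_{\rm last}\gets-1$.
> 2. For $i=0,\dots,m-1$:
>    - Set $x^{(i)}\gets G(\omega_i)$ and draw a fresh $\theta_i\sim\mathrm{Uniform}(0,1)$.
>    - If $\ell(x^{(i)})>(i+\theta_i)/m$, append $i-i_{\rm last}$ to the record and set $i_{\rm last}\gets i$.
> 3. Return the seed and the record.

**Theorem 1.** *Assume (1). Let $0<\epsilon\le1$, and let an integer $1\le I\le d$ with $D\le I$ be given. For each item below there is an algorithm that, with probability at least $2/3$, computes the mean and covariance of $Q$ within $\epsilon$ in the max-norm, runs in time $\mathrm{poly}(d,r,1/\epsilon,1/p)$, and meets the stated bounds.*

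*(a) It uses $O(B(I)+r+\log(1/p))$ bits and $O(p^{-1}\epsilon^{-2}\log d)$ likelihood evaluations.*

*(b) It uses $O(B(I)+\log(1/p))$ bits and needs only independent draws from $P$.*

*(c) It uses $O(B(d))$ bits and one pass over $O(p^{-1}\epsilon^{-2}\log d)$ independent draws from $P$, with one likelihood evaluation each. Its read-out does not call $G$.*

When $p\ge d^{-O(1)}$, as in [1], we may take $I=O(\log d)$, and the term $\log(1/p)$ is absorbed in $B(I)$. Part (b) then uses $O(\epsilon^{-2}\log^2d)$ bits at most. The table compares the orders of memory in this case.

| $\epsilon$ | Theorem 1 of [1] | Storing rounded samples | Part (c) | Part (b) |
|---|---|---|---|---|
| constant | $d^2\log d$ | $d\log d$ | $d\log d$ | $\log^2d$ |
| $d^{-1/2}$ | $d^2\log d$ | $d^2\log d$ | $d^2$ | $d\log^2d$ |
| $d^{-1}$ | $d^2\log d$ | $d^3\log d$ | $d^2\log d$ | $d^2\log\log d$ |

The proof is in Appendices A and B. The difficulty in (a) and (c) is that a max-norm guarantee takes about $\log d$ batches, while the memory may have room for only a constant number. We keep enough batches to make most entries accurate, together with a list of corrections. The remaining bad entries are located by counters that stay near zero on accurate entries. Those entries are then estimated again.

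### 2.1 Bayesian Inference using a Surrogate Likelihood

Part (b) stores no seed. It fits a sparse logistic function $\tilde\ell$ whose posterior has nearly the same first two moments as $Q$. The read-out then uses $\tilde\ell$ in place of $\ell$.

This adapts the entropy argument of [5] to the logistic loss used in boosting [12]. The logistic form keeps $\tilde\ell$ in $[0,1]$, so its expectations can be estimated in polynomial time with a few registers.

### 2.2 Optimality

**Theorem 2.** *Let $d$ exceed an absolute constant, let $\epsilon\le1/12$, and let $1\le I\le d$. The following bounds hold for algorithms of unlimited running time that succeed with probability $2/3$ in the sense of Theorem 1.*

*(i) For the uniform prior on $\{\pm1\}^d$, handling all likelihoods with $p\ge2^{-I}$ (and hence $D\le I$) requires a summary of $\Omega(B(I))$ bits.*

*(ii) If the prior is arbitrary and unavailable to the read-out, then $\Omega(B(d))$ bits are required, even when $p=1$.*

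*(iii) For $2^{-d}\le p_0\le1/4$, there is a prior on $[-1,1]^d$ for which handling all likelihoods with $p\ge p_0$ requires $\Omega(p_0^{-1}\epsilon^{-2}\log d)$ evaluations.*

For $\epsilon\ge2/\sqrt d$, part (ii) is essentially the bound of [3]. Parts (i) and (ii) concern a filter that retains its answer. A procedure that prints each entry and forgets it can save memory by sampling afresh for every entry. That different tradeoff is studied in [13].

## 3 Conclusion

In the setting of [1], the memory needed for one update is $\Theta(B(I))$. At constant accuracy this is polylogarithmic in the dimension. The same formula shows that the original bound is optimal once $\epsilon\le d^{-1-c}$ for a fixed $c>0$.

Some questions remain. Part (a) is optimal in both resources when $r+\log(1/p)=O(B(I))$, and we do not know whether the term $r$ can be removed without extra evaluations. Our guarantee is entrywise, so the estimated covariance need not be positive semidefinite. Finally, our results concern a single update, as does the main theorem of [1]. The optimal memory for a long sequence of updates is left open.

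## Appendix A: Error Analysis

Let $\eta=\Theta(\epsilon)$ be a power of $1/4$ with $\eta/\epsilon$ below a small absolute constant. Obtain $\bar x_a$ by clipping $x_a$ to $[-\frac12\eta^{-1/2},\frac12\eta^{-1/2}]$ and rounding toward zero to a multiple of $\eta$. Put $x_0=\bar x_0=1$.

The *features* $f_1=1,f_2,\dots,f_M$ are the $M=\binom{d+2}2$ products $\bar x_a\bar x_b$ with $0\le a\le b\le d$. We have $|\bar x_a|\le|x_a|$ and $|x_a-\bar x_a|\le\eta+4\eta|x_a|^3$. By (1) and Hölder's inequality,
$$|f_j|\le\frac1{4\eta},\qquad \mathbb E_Qf_j^2\le1,\qquad|\mathbb E_Q\bar x_a\bar x_b-\mathbb E_Qx_ax_b|\le10\eta .$$

In parts (a) and (b), we first run ordinary rejection sampling until a large constant number of samples has been accepted. By Chebyshev's inequality, with probability $0.99$ this takes $O(1/p)$ trials and determines $p$ within a factor of two. We then have a power of two $\hat p\le1$ with $p\le\hat p\le8p$. Condition on this event and put $\alpha=p/\hat p$. In part (c), put $\alpha=1$ and $I=d$.

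Define $v_j=\alpha\,\mathbb E_Qf_j$. Since $v_1=\alpha\ge1/8$, it suffices to find $\hat v$ with
$$\|\hat v-v\|_\infty\le9\eta.\tag{2}$$
Indeed, the ratios $\hat v_j/\hat v_1$ then give all first and second moments within $O(\eta)$, and hence the covariance too.

Put $K=I/\eta^2$ and define
$$\Phi(M,K)=\log_2\binom{M+K}K\asymp\min(M,K)\,\log\Big(2+\frac{\max(M,K)}{\min(M,K)}\Big).\tag{3}$$
Scaling either argument by a constant changes this by at most a constant factor. Thus $\Phi:=\Phi(M,K)\asymp B(I)$, and $\log(d/\epsilon)=O(\Phi)$. A *register* has $O(\log(d/(p\epsilon)))$ bits, and every budget in Theorem 1 allows a constant number of registers. Medians are found by counting, with the values recomputed as needed.

**Lemma 1.** *A vector $z\in\mathbb Z^M$ with $\|z\|_1\le K$ can be stored, read and modified in polynomial time using $O(\Phi(M,K))$ bits.*

The other three lemmas treat parts (a) and (c) together. Let $\Lambda=\Phi+r+\log(1/p)$ in part (a), and $\Lambda=\Phi$ in part (c).

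**Lemma 2.** *For $n\le\mathrm{poly}(d/\epsilon)$, one can generate a batch $Z\in\mathbb R^M$ with $\mathbb EZ_j=v_j$ and $\operatorname{Var}Z_j\le2/n$, using $O(n/p)$ evaluations in expectation. Its entries can be computed from a seed and a record without evaluating $\ell$. The seed has $O(r+\log(n/p))$ bits in (a) and is empty in (c). The length of the record is at most a random variable $R$ with $\mathbb ER=O(nI)$ and $\operatorname{Var}R=O(nId)$.*

Set
$$u=v/\eta,\qquad\lambda=\lceil\log_2(2+M/K)\rceil,\qquad q=2^{-10\lambda}.$$
Then $q\le2^{-20}$ and $qM\le K$. A *probe* is a random vector $Y\in\mathbb Z^M$ such that
$$\Pr(|Y_j-u_j|>y)\le q/y^2\qquad\text{for all $j$ and all }y\ge1.\tag{4}$$
Its coordinates may be arbitrarily dependent.

**Lemma 3.** *A probe can be generated, stored and read in $O(\Lambda)$ bits. In expectation this takes polynomial time and $O(\lambda/(p\eta^2))$ evaluations.*

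**Lemma 4.** *With probability at least $0.9$, one can compute a representation of a vector $z$ with $\|z-u\|_\infty\le9$, using $O(\Lambda)$ bits, polynomial time and $O(p^{-1}\eta^{-2}\log d)$ evaluations.*

## Appendix B: Proofs of Theorems

We repeatedly use the following *restart rule*. Suppose an experiment is repeated independently until it meets a condition of probability at least $1/2$. Then the probability of any event, and the expected cost, increase by a factor of at most two.

**Proof of Lemma 1.** List the nonzero values and the gaps between their positions. Use a self-delimiting code that spends $O(\log(2|a|))$ bits on a nonzero integer $a$. If there are $s$ nonzero entries, concavity bounds the length by
$$O\big(s\ln(eM/s)+s\ln(eK/s)\big).$$
This expression increases with $s$ on $s\le\min(M,K)$, so (3) gives the claim. Reading is a scan of the list, and modifying is a copy. ∎

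**Proof of Lemma 2.** For (a), run Algorithm 1 with $\omega_i=Ti+b$ over $\mathbb F_2$. Here $i$ is written in binary, $T$ is a uniform Toeplitz matrix and $b$ is a uniform vector. This standard family is pairwise independent and has a seed of $O(r+\log m)$ bits.

Let $S$ be the set of accepted indices. For $y\in[0,m]$ we have $\sum_{i<m}\Pr(i+\theta_i<y)=y$. Together with pairwise independence, this gives, for every function $\phi$,
$$\mathbb E\sum_{i\in S}\phi(x^{(i)})=m\,\mathbb E_P[\ell\phi]=\alpha n\,\mathbb E_Q\phi,\qquad\operatorname{Var}\sum_{i\in S}\phi(x^{(i)})\le n\,\mathbb E_Q\phi^2.\tag{5}$$
Hence $Z_j=n^{-1}\sum_{i\in S}f_j(x^{(i)})$ has the required mean and variance.

We write the record in the code of Lemma 1. To bound its length, let $a_0=1$ and $a_i=\min(1,n^2/i^2)$. This sequence is nonincreasing and has sum at most $3n$. If $\delta_i$ is the gap recorded at $i\in S$, it follows that $\sum_{i\in S}\delta_ia_i\le3n$. Acceptance implies $i<n\ell(x^{(i)})/p$. Writing $\ln_+=\max(\ln,0)$, we obtain
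$$\ln\delta_i\le\delta_ia_i+\ln(1/a_i)\le\delta_ia_i+2\ln_+\big(\ell(x^{(i)})/p\big).$$
The record therefore has length at most
$$R=C\Big(n+\sum_{i\in S}\psi(x^{(i)})\Big),\qquad\psi=1+\ln_+(\ell/p),$$
for an absolute constant $C$. Since $y\ln(1/y)\le1/e$, we have $\mathbb E_Q\psi\le1+D+1/e\le3I$. Also $\psi\le2d$ by (1). Both bounds on $R$ now follow from (5).

For (c), draw $n$ independent posterior samples by ordinary rejection. Round each $\bar x_a$ without bias to an adjacent integer. Do this twice independently, as in [14], to obtain $\xi_a$ and $\xi'_a$. Estimate $\mathbb E_Q\bar x_a\bar x_b$ by the average of $\xi_a\xi'_b$. This is unbiased, and
$$\mathbb E(\xi_a\xi_b')^2\le\mathbb E_Q(\bar x_a^2+\tfrac14)(\bar x_b^2+\tfrac14)<2.$$
In signed unary, one sample occupies $O(\sum_a(1+|x_a|))$ bits. This quantity has mean $O(d)$ and second moment $O(d^2)$. Independence gives the bounds on $R$ with $I=d$. ∎

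**Proof of Lemma 3.** There are three cases. In the last two, $\lambda=2$ and $q$ is an absolute constant.

*Case $K\le M$.* We use the median-of-averages construction of [15]. Let $\beta=2^{-13}$, and take $2\lambda+1$ batches of size $n=8/(\beta\eta^2)$. Their seeds follow a stationary walk on a constant-degree graph whose nontrivial normalized eigenvalues are at most $\beta$ in absolute value.

To obtain such a graph, recall that for every $N$ the explicit 8-regular Margulis–Gabber–Galil graph on $\mathbb Z_N^2$ has nontrivial eigenvalues at most $5\sqrt2$ in absolute value [16, Section 8]. A fixed power of it suffices. We store the first seed and $O(\lambda)$ bits for the steps. Let $Y_j$ be the integer nearest to the median of the values $Z_j/\eta$.

Fix $j$ and $y\ge1$. Say that a batch fails if $|Z_j/\eta-u_j|>y/2$. Let $\phi(\sigma)$ be the probability of failure given the seed $\sigma$. By Chebyshev's inequality, $\mu:=\mathbb E\phi\le\beta/y^2$.

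Let $\mathcal T$ be the transition operator on $L^2$ of the uniform measure, and let $F$ be multiplication by $\sqrt\phi$. For $a\ge1$, the operator $\mathcal T^a$ differs from averaging by at most $\beta$ in norm. Hence $\|F\mathcal T^aF\|\le\mu+\beta$. The batches are independent given their seeds. So $\lambda+1$ specified batches, with spacings $a_1,\dots,a_\lambda$, all fail with probability
$$\Big\langle\sqrt\phi,\ \prod_{i=1}^\lambda(F\mathcal T^{a_i}F)\sqrt\phi\Big\rangle\le\mu(\mu+\beta)^\lambda.$$
In (c) the batches are independent, and the same bound holds. A union bound over at most $4^\lambda$ subsets gives
$$\Pr(|Y_j-u_j|>y)\le\beta(8\beta)^\lambda/y^2=\beta q/y^2.$$
The records have expected total length $O(\lambda K)=O(\Phi)$. Restart if they exceed twice this bound. The restart rule gives (4).

*Case $M<K\le dM$.* Put $n=\lceil M/I\rceil$ and $s=\lceil64/(qn\eta^2)\rceil$, so that $s=O(K/M)=O(d)$. Generate independent batches $Z^0,\dots,Z^s$ of size $n$. Let $U^a$ be the integer vector nearest to $2Z^a/\eta$. Keep only batch $0$, the current batch, and the running value of
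$$A=\sum_{a=1}^s(U^a-U^0).$$
Let $Y$ be the integer vector nearest to $(U^0+A/s)/2$. Each entry is within $3/4$ of the corresponding entry of $(s\eta)^{-1}\sum_{a\ge1}Z^a$. Thus
$$\Pr(|Y_j-u_j|>y)\le\frac{32}{ns\eta^2y^2}\le\frac q{2y^2}.$$

Restart if any record exceeds $CM$ bits, or if $\|A\|_1$ ever exceeds $CMs^{3/2}$. For a large constant $C$, each event has probability at most $1/4$:

- Each $R$ has mean $O(M)$ and variance $O(Md)$. By Chebyshev's inequality, the first event has probability $O(sd/(C^2M))=O(C^{-2})$.
- We have $\mathbb E|U_j^a-U_j^0|\le1+4/(\eta\sqrt n)=O(\sqrt s)$. Markov's inequality for $\sum_a\|U^a-U^0\|_1$ bounds the probability of the second event by $O(C^{-1})$.

So (4) holds. By Lemma 1, $A$ occupies $O(M\log(2+s))=O(\Phi)$ bits.

*Case $K>dM$.* Take one batch of size $n=16/(q\eta^2)$. Accumulate its $M$ sums exactly instead of keeping a record, and restart if more than $2n$ samples are accepted. Round $Z/\eta$ to the nearest integer vector. Chebyshev's inequality and the restart rule give (4).

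The sums occupy $O(M\log(1/\eta))$ bits. Since $M\le d^3<(K/M)^3$, we have $\eta^{-2}\le K\le(K/M)^4$. The sums therefore fit in $O(\Phi)$ bits. ∎

**Proof of Lemma 4.** Let $H\ge2$ be the least integer such that $t=H^2$ satisfies
$$(32q)^{t/4}\le\frac1{100M}.\tag{6}$$
Then $t=O(1+\lambda^{-1}\log M)$. For a probe $Y$, let $e_j(Y)=|Y_j-u_j|\,\mathbf 1\{|Y_j-u_j|>1\}$. Integrating (4) gives $\mathbb Ee_j(Y)\le2q$.

*A median subroutine.* For $J\subseteq[M]$ and $s\ge1$, the routine $\mathrm{Median}(J,s)$ first draws a reference probe $Y'$. It then draws $2s+1$ further probes $Y$, one at a time, and tabulates
$$\Delta_j=(Y_j-Y'_j)\,\mathbf 1\{|Y_j-Y'_j|>2\},\qquad j\in J.$$
We have $|\Delta_j|\le2e_j(Y)+2e_j(Y')$. So the table has expected $\ell_1$ norm at most $8q(2s+1)|J|$. Restart the routine if the norm exceeds twice this bound. When $s|J|=O(M)$, the table has $O(M)$ entries and norm $O(K)$, and it fits in $O(\Phi)$ bits.

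The output $m_j$ is $Y'_j$ plus the median of the tabulated values $\Delta_j$. Each $Y'_j+\Delta_j$ is within $2$ of the corresponding $Y_j$. Hence, for $y\ge1$,
$$\Pr(|m_j-u_j|>y+2)\le2\cdot4^s(q/y^2)^{s+1}\le2q(4q)^s/y^2.\tag{7}$$
In particular, $e'_j=|m_j-u_j|\,\mathbf 1\{|m_j-u_j|>3\}$ has mean at most $8q(4q)^s\le q$.

*Representation of the answer.* Draw a probe $Y^0$ and keep it permanently. Start with $z=Y^0$, and store $z-Y^0$ by Lemma 1. To *write* $m_j$ means to set $z_j=Y^0_j$ if $|m_j-Y^0_j|\le4$, and $z_j=m_j$ otherwise. After this operation,
$$|z_j-u_j|\le|m_j-u_j|+4,\qquad|z_j-Y_j^0|\le4e_j(Y^0)+\tfrac43e'_j.$$
The second inequality follows from $a+b\le4\max(a/3,b)$, with $a=|m_j-u_j|$ and $b=|Y^0_j-u_j|$.

Each coordinate will be written at most twice. So the maximum of $\|z-Y^0\|_1$ over the whole run has mean at most $12qM$. With probability $0.99$ it is $O(K)$.

*Step 1: making bad entries rare.* Split $[M]$ into $H$ intervals of size at most $\lceil M/H\rceil$. On each interval $J$ in turn, run $\mathrm{Median}(J,H)$ and write the results. This takes $O(t)$ probes in expectation.

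Let $X=\{j:|z_j-u_j|>7\}$. By (7),
$$\mathbb E\big[4^H|X|\big]\le2qM(16q)^H\le qM/100.$$
Thus, with probability $0.99$,
$$4^H|X|\le qM.\tag{8}$$
Fix an outcome of Step 1 for which (8) holds.

*Step 2: finding every bad entry.* We use counters of the cumulative-sum type [17]. Start with all $c_j=0$, and put $V(c)=\sum_j(4^{c_j}-1)$. Given a fresh probe $Y$, define
$$c'_j=\begin{cases}c_j+1,&|Y_j-z_j|>8\quad\text{(a disagreement)},\\ \max(c_j-1,0),&\text{otherwise (an agreement)}.\end{cases}$$
If $V(c')>30qM$, discard the probe and leave $c$ unchanged. Otherwise call the probe *admitted* and replace $c$ by $c'$. Then flag each $j$ with $c_j=H$, and reset its counter to zero. Stop after $t$ probes have been admitted.

Only the current probe is stored. The computation of $c'$ is abandoned as soon as the partial sum for $V(c')$ exceeds the limit. Since $\|c\|_1\le V(c)\le30K$, the counters always fit in $O(\Phi)$ bits.

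For $j\notin X$, a disagreement implies $|Y_j-u_j|>1$. If its probability given the past is $\pi\le2q$, then given the past
$$\mathbb E\big(4^{c_j'}-1\big)\le\tfrac14(4^{c_j}-1)+\pi4^{c_j+1}\le\tfrac13(4^{c_j}-1)+4\pi.\tag{9}$$
For a fresh probe, $\pi\le q$. Summing (9) over $j\notin X$ and using (8) gives
$$\mathbb EV(c')\le10qM+4qM+qM=15qM.$$
So each probe is admitted with probability at least $1/2$, whatever the past. It follows that Step 2 draws at most $2t$ probes in expectation. It also follows that, given the past, the next admitted probe satisfies
$$\Pr(|Y_j-u_j|>1)\le2q\quad\text{for every }j.\tag{10}$$

We next show that few entries are flagged. For $j\notin X$, induction with (9) and (10) gives $\mathbb E(4^{c'_j}-1)\le12q$ at every admitted step. Such an entry is flagged with probability at most $12qt/(4^H-1)$. Let $J^*$ be the flagged set. By (8) and $t^2=H^4=O(4^H)$, we get $\mathbb E[t|J^*|]=O(qM)$. With probability $0.99$, therefore, $t|J^*|=O(qM)$. In that event the indicator vector of $J^*$ fits in $O(\Phi)$ bits.

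Now suppose that $|z_j-u_j|>9$. An agreement at $j$ then implies $|Y_j-u_j|>1$. If $j$ is never flagged, its disagreements exceed its agreements by less than $H$. It then has more than $(t-H)/2\ge t/4$ agreements among the admitted probes. By (10), this has probability at most $2^t(2q)^{t/4}=(32q)^{t/4}$. By (6), all such entries are flagged with probability $0.99$.

*Step 3: repairing the flagged entries.* Run $\mathrm{Median}(J^*,t)$ and write the results. This fits in memory because $t|J^*|=O(M)$. By (6) and (7), with probability $0.99$ all flagged entries now have error at most $7$. All other entries have error at most $9$.

At most three probes are held at once, so the memory is $O(\Lambda)$. Given (8), the three steps use $O(t)$ probes in expectation. By Lemma 3, the expected number of evaluations is
$$O\big(t\lambda/(p\eta^2)\big)=O(p^{-1}\eta^{-2}\log d).$$
Markov's inequality bounds the evaluations and the time, except with probability $0.02$. The five earlier failure events contribute at most $0.05$. ∎

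**Proof of Theorem 1.** For (a) and (c), Lemma 4 gives (2) with $\hat v=\eta z$. In (c), each draw from $P$ is used once, and reading a probe does not call $G$.

For (b), keep a counter $n_g$, initially zero, for each of the $2M$ signed features $g=\pm f_j$. Define
$$w(x)=\hat p\prod_g(1+\eta g(x))^{n_g},\qquad\tilde\ell=\frac w{1+w},\qquad\gamma_g=\frac{\mathbb E_P[(\ell-\tilde\ell)g]}{\hat p}.$$
In each round, estimate the numbers $\gamma_g$ one at a time, to accuracy $\eta$, from fresh prior samples. At the first estimate that is at least $3\eta$, increment $n_g$ and begin a new round. If there is no such estimate, stop.

Suppose that all estimates are accurate. Let $\Psi\ge0$ be the prior average of the relative entropy of $\mathrm{Bernoulli}(\ell)$ with respect to $\mathrm{Bernoulli}(\tilde\ell)$. Explicitly,
$$\Psi=\mathbb E_P\big[\ell\ln(\ell/w)+(1-\ell)\ln(1-\ell)+\ln(1+w)\big].$$
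Initially $w=\hat p\ge p$, so $\Psi\le pD+\hat p\le\hat p(D+1)$.

An increment multiplies $w$ by $1+\eta g$, where $\gamma_g\ge2\eta$ and $|\eta g|\le1/4$. For $|y|\le1/4$ we have $y-y^2\le\ln(1+y)\le y$. The change in $\Psi$ is therefore
$$\mathbb E_P\big[-\ell\ln(1+\eta g)+\ln(1+\eta g\tilde\ell)\big]\le-\eta\hat p\gamma_g+\eta^2p\,\mathbb E_Qg^2\le-\eta^2\hat p.$$
Hence there are at most $(D+1)/\eta^2\le2K$ increments. By Lemma 1, the counters fit in $O(\Phi)$ bits.

On stopping, $|\mathbb E_P[\tilde\ell f_j]/\hat p-v_j|\le4\eta$ for every $j$. The read-out estimates $\mathbb E_P[\tilde\ell f_j]/\hat p$ within $\eta$ from prior samples. This gives (2).

In total $O(MK)$ estimates are made. Each is an average of terms bounded by $1/(\eta\hat p)$. By Hoeffding's inequality, $O(\eta^{-4}\hat p^{-2}\log(MK))$ samples per estimate make all sampling errors at most $\eta/2$, with probability $0.99$.

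It remains to bound the arithmetic. The logistic function is Lipschitz, and
$$\ln w=\ln\hat p+\sum_gn_g\ln(1+\eta g),\qquad\sum_gn_g\le2K.$$
So each term of an average can be computed within $\eta/2$ by a scan of the counters, using a constant number of registers. ∎

**Proof of Theorem 2.** (i) Let $m=\lfloor d/2\rfloor$, $L=\min(I,m)$ and $b=\lfloor m/L\rfloor$. Select disjoint blocks of coordinates $\xi\in\{\pm1\}^m$ and $y^1,\dots,y^L\in\{\pm1\}^b$.

We claim that every $A\in\mathbb R^{m\times b}$ with $\|A\|_F\le1/4$ can be written as
$$A=\mathbb E\big[\tanh(\xi^TWy)\,\xi y^T\big],\qquad\|W\|_F\le9,\tag{11}$$
where $\xi$ and $y$ are independent and uniform.

The variable $\xi^TWy$ has second moment $\|W\|_F^2$. Applying $\mathbb E\langle a,\xi\rangle^4\le3\|a\|_2^4$ in each block, together with Cauchy–Schwarz, bounds its fourth moment by $9\|W\|_F^4$. Hölder's inequality then gives $\mathbb E|\xi^TWy|\ge\|W\|_F/3$. Consequently
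$$\mathbb E\ln\cosh(\xi^TWy)-\langle A,W\rangle\ge\|W\|_F/12-\ln2.$$
The left side vanishes at $W=0$, so it has a minimizer of norm at most $12\ln2<9$. Its gradient vanishes there, which is (11).

Given such matrices $A_1,\dots,A_L$, with corresponding $W_1,\dots,W_L$, define
$$\ell(x)=\prod_{a=1}^L\frac{1+\tanh(\xi^TW_ay^a)}2.$$
For fixed $\xi$, the factors are independent and each has mean $1/2$. So $p=2^{-L}$ and $\mathbb E_Q[\xi(y^a)^T]=A_a$. Since $\ell(-x)=\ell(x)$, the posterior mean is zero. The matrices $A_a$ are therefore blocks of the posterior covariance.

Now restrict their entries to $3\epsilon\mathbb Z$. Put $N=mb$ and $s=\lfloor1/(144\epsilon^2)\rfloor\ge1$. Each integer vector in $\mathbb Z^N$ of squared norm at most $s$ gives an admissible block. If $s\le N$, there are at least $2^s\binom Ns$ such vectors. If $s>N$, there are at least $(2\lfloor\sqrt{s/N}\rfloor+1)^N$. We obtain $\mathcal N$ covariance matrices, pairwise at least $3\epsilon$ apart, where by (3)
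$$\log\mathcal N=\Omega\big(L\,\Phi(N,s)\big)=\Omega\big(\Phi(LN,Ls)\big)=\Omega(B(I)).$$
Rounding $\ell$ upward to $O(L+\log(1/\epsilon))$ binary digits preserves $p\ge2^{-L}$ and keeps the separation above $2\epsilon$.

Choose one of these instances uniformly, and fix the randomness of the read-out. The summaries of at most $S$ bits yield fewer than $2^{S+1}$ output matrices. Each is accurate for at most one instance. Hence $2/3\le2^{S+1}/\mathcal N$, which proves (i).

(ii) Take $I=d$ above, and use the resulting posteriors as priors with $\ell\equiv1$. A sampler with finitely many random bits approximates each of them closely enough to preserve the separation. The read-out cannot consult the prior, so the same count applies.

(iii) Let $x=(\xi,\tau)$, with $\xi$ uniform on $\{\pm1\}^{d-1}$. Let $\tau$ be independent and uniform on a dyadic grid in $[0,1)$ with at least $C(p_0\epsilon)^{-2}\log d$ points. Under hypothesis $j\in[d-1]$, draw the values $\ell(x)\in\{0,1\}$ independently, with means $2p_0(1+4\epsilon\xi_j)$.

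For a large constant $C$, Hoeffding's inequality shows that the following holds with probability $0.99$: we have $p\ge p_0$, and $\mathbb E_Q\xi$ is within $\epsilon/2$ in max-norm of $4\epsilon$ times the $j$th unit vector. The largest $\xi$-coordinate of an accurate estimate then identifies $j$. So an algorithm that succeeds within $T$ evaluations identifies a uniformly chosen $j$ with probability at least $0.6$.

Compare each hypothesis with the one in which all means equal $2p_0$. An evaluation at a new point contributes relative entropy at most
$$\frac{(8p_0\epsilon)^2}{2p_0(1-2p_0)}\le64p_0\epsilon^2,$$
and a repeated evaluation contributes none. The chain rule and Fano's inequality give
$$0.6\ln(d-1)\le64Tp_0\epsilon^2+\ln2.$$
This proves (iii). ∎
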